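\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight lower bounds for conditional gradient type methods\\
in every dimension and at every accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many calls to a linear minimization oracle are needed to minimize
an $L$-smooth strongly convex function to accuracy $\e$ over a convex set of
diameter $D$ in $\R^n$. Up to absolute constants, the answer is
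$$n\ln\Bigl(1+\frac{LD^2}{n\e}\Bigr).$$
The earlier lower bounds for general methods stop growing at $O(n)$ calls. Ours holds
for randomized methods, for the fixed objective $\frac L2\|x\|^2$, and for strongly
convex sets, on which the oracle has no ties to break. One random set is hard at all
iterations at once. In particular, the best constant in a complexity bound
$C_n\max\{\ln^\nu(1/\e),1\}$ has order $n/\ln^{\nu-1}n$, which is $n$ for a linear rate.

We also construct a method that attains the bound for every smooth convex function.
It is a fully corrective conditional gradient method with a log-determinant
regularizer, and it calls the oracle only on gradients at feasible points.

\medskip\noindent
\textbf{Keywords:} conditional gradient, linear minimization oracle, oracle
complexity, inscribed ellipsoids.
\end{abstract}

\paragraph{Introduction}
We study methods that have access to the feasible set $X\subset\R^n$ only through a
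linear minimization oracle, which receives a vector $p$ and returns a point of
$$\Argmin_{x\in X}\ip px .$$
The oldest of them is the conditional gradient (Frank--Wolfe) method \cite{FW,LP}.
For a convex function with $L$-Lipschitz gradient on a set of diameter $D$ it needs
$O(LD^2/\e)$ calls. For strongly convex functions on polytopes some of its variants
converge linearly \cite{GH,LJJ}, with constants that grow with the dimension.

Agafonov \cite{Ag} showed that this growth is necessary: a complexity bound
$C_n\max\{\ln^\nu(1/\e),1\}$ forces $C_n=\widetilde\Omega(\sqrt n)$. More can be
deduced from the simplex example of Jaggi \cite{Jaggi} and Lan \cite{Lan}, which
requires $\Omega(\min\{n,LD^2/\e\})$ calls. Taking $\e$ of order $1/n$, as in
\cite[Section 7]{GH}, gives $C_n=\Omega(n/\ln^\nu n)$. Recent lower bounds cover
strongly convex sets \cite{GL,P3}, randomized methods \cite{P1} and smooth sets
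\cite{P2}. All these constructions need a dimension at least proportional to the
number of calls. For a given $n$ they therefore yield only $O(n)$ calls, however small
$\e$ is, and do not restrict the rate of convergence afterwards (see the comments in
\cite[Section 2.1.2]{survey} and \cite[Section 3]{P3}). The lower bounds known to us
that go past this point, such as \cite{Halbey}, concern particular algorithms.

In this paper we prove that the optimal number of calls has order
\begin{equation}\label{eq:main}
n\ln\Bigl(1+\frac{LD^2}{n\e}\Bigr)
\end{equation}
for all dimensions, accuracies and condition numbers (Theorem~\ref{th:main}). For
$\e\ll LD^2/n$ this exceeds the earlier lower bounds by the unbounded factor
$\ln(LD^2/(n\e))$. It gives the exact order $C_n=\Theta(n/\ln^{\nu-1}n)$ in Agafonov's
theorem. The lower bound (Theorem~\ref{th:lower}) holds along a whole infinite run on
one instance. So the factor $n$ remains even after an initial phase of arbitrary length,
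in contrast with polytopes under strict complementarity \cite{Garber}.

Our hard set is built on infinitely many nested scales. This idea comes from the bound
$\Omega(n\ln(1/\e))$ for nonsmooth minimization with a subgradient oracle
\cite{NY,BGP}. Here each scale has to be tilted to compensate for the known quadratic
objective, and the set has to be rounded without revealing the finer scales. Separating
ties by small hidden offsets is also used in \cite{GL,P1,P2}.

Logarithmic upper bounds as such are not new. They follow from cutting-plane methods
applied to a dual problem \cite{NOR,LSW}; see also the recent preprint \cite{Log} on
Lipschitz objectives. What we add (Theorem~\ref{th:upper}) is the precise logarithm in
\eqref{eq:main}, attained by a method whose queries are gradients at convex combinations
of earlier answers. Its analysis adapts the inscribed ellipsoid method of Tarasov,
Khachiyan and Erlikh \cite{TKE}.

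Three sections follow. The first fixes the class of methods and the notion of
complexity. The second proves the lower bound. The third describes the optimal method
and compares the two estimates. We have not optimized the absolute constants, and those
in the lower bound are very crude.

\paragraph{Conditional gradient methods and their complexity}
Throughout, $n\ge2$, the norm $\|\cdot\|$ is Euclidean, $B(z,R)$ is a closed ball, and
superscripts denote coordinates. For given $L,D>0$ and $0\le\mu\le L$ we consider the
problems
\begin{equation}\label{eq:problem}
f(x)\to\min_{x\in X},
\end{equation}
in which
\begin{itemize}
\item $X\subset\R^n$ is convex and compact, $\diam X\le D$, and a point $x_0\in X$ is given;
\item $f$ is $\mu$-strongly convex on $X$, and
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for $x,y\in X$.
\end{itemize}
We write $x^*$ for a solution and $f^*=f(x^*)$.

\begin{definition}
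A linear minimization oracle for $X$ is a map with
$\LMO(p)\in\Argmin_{x\in X}\ip px$ for $p\ne0$, and $\LMO(0)=x_0$.
\end{definition}

\begin{algorithm}[ht]
\caption{A general method with a linear minimization oracle}\label{alg:general}
\begin{algorithmic}[1]
\STATE \textbf{Given:} $f$, $L$, $\mu$, $D$, $x_0$ and a random seed independent of $X$.
Choose $y_0\in\R^n$.
\FOR{$k=1,2,\ldots$}
\STATE Choose $p_k\in\R^n$ from the given data and $x_1,\ldots,x_{k-1}$.
\STATE Obtain $x_k=\LMO(p_k)$.
\STATE Choose the output $y_k\in\R^n$ from the given data and $x_1,\ldots,x_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The choices in Algorithm~\ref{alg:general} are made by arbitrary measurable rules. This
is the scheme of \cite{Lan,Ag}, with randomization allowed and without the requirement
$y_k\in\Conv\{x_0,\ldots,x_k\}$. The function is known completely and only oracle calls
are counted. As in \cite{GL,P1}, the set is seen only through the oracle.

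\begin{definition}
The complexity $\mathcal N(n,\e)$ is the least $N$ for which some method of this form
has the following property. For every problem \eqref{eq:problem} and every oracle, with
probability at least $2/3$ we have $y_N\in X$ and $f(y_N)-f^*\le\e$.
\end{definition}

The classical conditional gradient method takes $y_0=x_0$, $p_k=\nabla f(y_{k-1})$ and
$y_k=y_{k-1}+\frac2{k+1}(x_k-y_{k-1})$. It satisfies \cite{Jaggi,Lan}
\begin{equation}\label{eq:FW}
f(y_k)-f^*\le\frac{2LD^2}{k+1},\qquad k\ge1 .
\end{equation}

Our hard set will be an intersection of balls of one radius $R$, that is, a strongly
convex set. We need a description of its oracle. Such facts are standard \cite{Vial},
and we derive the form that we use. Let $V\subset\R^n$ be nonempty and compact with
$\diam V\le R/2$. For $W\subseteq V$ put
\begin{equation}\label{eq:hull}
Z(W)=\bigcap_{v\in W}B(v,R),\qquad X=\bigcap_{z\in Z(V)}B(z,R)\supseteq V .
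\end{equation}
Given a unit vector $p$, let $z$ maximize $\ip p\cdot$ on $Z(V)$. We call
$A=\{v\in V:\|z-v\|=R\}$ the \emph{active set} of $p$.

The constraint $\max_{v\in V}\|z-v\|^2\le R^2$ holds strictly at the points of $V$.
Hence the Karush--Kuhn--Tucker conditions apply and give $z-\bar v=\theta p$, where
$\theta>0$ and $\bar v=\sum\lambda_iv_i$ is a convex combination of points of $A$.
Since $\diam V\le R/2$, we have $R/2\le\theta\le R$. For every $z'\in Z(A)$,
$$0\ge\sum\lambda_i\bigl(\|z'-v_i\|^2-\|z-v_i\|^2\bigr)=\|z'-z\|^2+2\theta\ip p{z'-z}.$$
So $z$ is the only maximizer of $\ip p\cdot$ on $Z(A)$. The inequality stays true with
$R$ in place of $\theta$, and then it reads $\|z'-(z-Rp)\|\le R$. Thus $z-Rp\in X$. This
point is the only minimizer of $\ip p\cdot$ on the ball $B(z,R)$, which contains $X$.
Finally, let $v\in A$ and $v'\in V$. Substituting $z=\bar v+\theta p$ into
$\|z-v'\|^2\le\|z-v\|^2$ gives $2\theta\ip p{v-v'}\le\|\bar v-v\|^2$. We have obtained
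the following lemma.

\begin{lemma}\label{lem:hull}
For every $W$ with $A\subseteq W\subseteq V$, the point $z$ is the unique maximizer of
$\ip p\cdot$ on $Z(W)$. The unique minimizer of $\ip p\cdot$ on $X$ is $z-Rp$. Every
$v\in A$ satisfies
$$\ip pv\le\min_{v'\in V}\ip p{v'}+(\diam A)^2/R .$$
\end{lemma}

\paragraph{Dimension in the lower bound}
We construct a random set consisting of levels of geometrically decreasing size, each of
which hides a vector with $m$ coordinates. We then show that a method needs about $m$
calls to get from one level to the next.

Fix an integer $m$ with $1\le m\le n-1$. Let $E$ be the span of $e_1,\ldots,e_m$, and let
$E'$ be the span of $e_{m+1},\ldots,e_{n-1}$ (possibly $\{0\}$). For $j\ge0$ put
$$\alpha=2^{-10},\qquad r_j=\alpha^j\sqrt m,\qquad \rho_j=\frac{\alpha^{j+1}}{\sqrt m},
\qquad \delta_j=\frac{r_j\rho_j}{16}=\frac{\alpha^{2j+1}}{16},\qquad R=2^{42}m^2,$$
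and let $r_\infty=\delta_\infty=0$. Let $\xi_0=0$, and let $\xi_1,\xi_2,\ldots$ be
independent and uniform in the cube $[-1,1]^m\subset E$. For $0\le j\le\infty$ define
$$c_j=\sum_{k<j}\rho_k\xi_k,\qquad w_j=c_j+e_n,\qquad \hat w_j=\frac{w_j}{\|w_j\|},
\qquad o_j=\hat w_j+\delta_je_n .$$
Then $1\le\|w_j\|\le2$. The projection onto the unit ball is nonexpansive, so
\begin{equation}\label{eq:c}
\|c_k-c_l\|_\infty\le2\rho_j,\qquad
\|\hat w_k-\hat w_l\|\le\|c_k-c_l\|\le2\alpha^{j+1}\qquad(k,l\ge j).
\end{equation}
For finite $j$, the \emph{level} $V_j$ consists of the $2m$ \emph{vertices}
$$v_{j,i}^\pm=o_j\pm r_j(e_i-c_{j+1}^ie_n),\qquad i=1,\ldots,m,$$
and the disc $B_j=o_j+(E'\cap B(0,r_j))$. The vectors $\xi_0,\ldots,\xi_{j-1}$ determine
$V_0,\ldots,V_{j-1}$ and $B_j$. To find $v_{j,i}^\pm$ one needs in addition only the
coordinate $\xi_j^i$.

Put $V_\infty=\{o_\infty\}$ and $V=\bigcup_{j\le\infty}V_j$. We have
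$V_k\subset B(o_k,2r_k)$, and $\|o_k-o_j\|\le3\alpha r_j$ for $k>j$. Hence $V$ is compact and
\begin{equation}\label{eq:size}
V_k\subset B(o_j,2r_j)\qquad(k\ge j).
\end{equation}
We define $X$ by \eqref{eq:hull}. The starting point $x_0=o_0=(1+\delta_0)e_n\in V_0$ is
not random. By \eqref{eq:size}, $o_0+(R-2r_0)e\in Z(V)$ for every unit vector $e$.
Therefore $X\subseteq B(o_0,2r_0)$ and $\diam X\le4\sqrt m$.

Let us compare the values of a linear function on different levels. Write a unit vector
as $p=u+u'+te_n$ with $u\in E$ and $u'\in E'$. For finite $j$ put
$$d_j=\max\{\|u-tc_{j+1}\|_\infty,\ \|u'\|\},\qquad
\varphi_j=\min_{v\in V_j}\ip pv=\ip p{o_j}-r_jd_j .$$
Let $v\in V_k$ with $j<k\le\infty$, and decompose
$$v-o_j=(\hat w_k-\hat w_j)+(\delta_k-\delta_j)e_n+(v-o_k).$$
Since $p-tw_{j+1}=(u-tc_{j+1})+u'$, the bound \eqref{eq:c} gives
$$|\ip{p-tw_{j+1}}{v-o_j}|\le d_j\bigl(2\alpha^{j+1}\sqrt m+r_k\bigr)\le3\alpha r_jd_j .$$
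Next we estimate the product with $w_{j+1}$. From
$\ip{w_{j+1}}{\hat w_l}=\|w_{j+1}\|(1-\frac12\|\hat w_{j+1}-\hat w_l\|^2)$ we get
$|\ip{w_{j+1}}{\hat w_k-\hat w_j}|\le4\alpha^{2j+2}=\delta_j/16$. The number
$\ip{w_{j+1}}{v-o_k}$ is zero or $\pm r_k(c^i_{j+1}-c^i_{k+1})$, so its modulus is at most
$2r_{j+1}\rho_{j+1}=32\alpha^2\delta_j$. Also $\delta_k\le\alpha^2\delta_j$. Hence
$|\ip{w_{j+1}}{v-o_j}+\delta_j|\le\delta_j/8$. Together these estimates give
\begin{equation}\label{eq:key}
\bigl|\ip pv-\varphi_j-(r_jd_j-t\delta_j)\bigr|\le\tfrac18(r_jd_j+|t|\delta_j).
\end{equation}
Moreover, since $\sqrt m\,\delta_j\le r_j$,
\begin{equation}\label{eq:unit}
1=\|p\|\le2|t|+2\sqrt m\,d_j,\qquad\text{and so}\qquad
\frac{\delta_j}{16}\le\tfrac18(r_jd_j+|t|\delta_j).
\end{equation}

Call $v\in V$ \emph{$\gamma$-optimal} if $\ip pv\le\min_V\ip p\cdot+\gamma$. Suppose that a
point of a level $k>j$ is $(\delta_j/16)$-optimal. Then \eqref{eq:key} and \eqref{eq:unit}
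give $r_jd_j-t\delta_j\le\frac14(r_jd_j+|t|\delta_j)$, that is,
$3r_jd_j\le(4t+|t|)\delta_j$. For $t\le0$ this would force $t=d_j=0$, contrary to
\eqref{eq:unit}. So $t>0$ and $d_j\le\frac5{48}t\rho_j$, and \eqref{eq:unit} gives $1\le3t$.
Suppose instead that $t>0$ and a point of $V_j$ is $(\delta_j/16)$-optimal. Then
$\ip p{o_\infty}-\varphi_j\ge-\delta_j/16$, and the same two formulas give
$5r_jd_j\ge3t\delta_j$, that is, $d_j\ge\frac3{80}t\rho_j$. We record both conclusions.

\begin{lemma}\label{lem:levels}
Let $0\le j<\infty$.

\emph{(a)} If a point of a level $k>j$ is $(\delta_j/16)$-optimal, then $t\ge1/3$ and
$d_j\le t\rho_j/8$.

\emph{(b)} If $t>0$ and a point of $V_j$ is $(\delta_j/16)$-optimal, then $d_j>t\rho_j/32$.
\end{lemma}

We can now locate the active set $A$ of $p$. Let $j\le\infty$ be the first level that
meets $A$. By \eqref{eq:size}, $\diam A\le4r_j$. By Lemma~\ref{lem:hull}, every point of
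$A$ is $\gamma_j$-optimal, where
$$\gamma_j=\frac{16r_j^2}R=\frac{\delta_{j+1}}{16m}.$$
For $p=o_\infty$ we have $t>0$ and $d_k\le2t\rho_{k+1}<t\rho_k/32$ for all finite $k$. So
Lemma~\ref{lem:levels}(b) gives $A=\{o_\infty\}$, and Lemma~\ref{lem:hull} with $W=A$ gives
$\LMO(o_\infty)=o_\infty$. This is the optimality condition for minimizing $\|x\|^2$ on $X$.
Thus the minimizer is $x^*=o_\infty=\hat w_\infty$.

For a general $p$ with $j<\infty$ we claim that
\begin{equation}\label{eq:two}
A\text{ meets no level }k\ge j+2 .
\end{equation}
Otherwise Lemma~\ref{lem:levels}(a), applied with $j+1$, gives $t>0$ and
$d_{j+1}\le t\rho_{j+1}/8$. Then $d_j\le d_{j+1}+t\rho_{j+1}\le2\alpha t\rho_j$, which
contradicts part (b). Part (a), applied with index $0$, also shows that $t\ge1/3$ whenever
$A$ meets a level other than $V_0$.

Let $t>0$ and $1\le\ell<\infty$. Put $\eta=1/(8m)$ and
\begin{equation}\label{eq:trial}
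b=\frac{u/t-c_\ell}{\rho_\ell},\qquad M=\|b-\xi_\ell\|_\infty,\qquad
I=\{i:\ |b^i-\xi^i_\ell|\ge M-\eta\}.
\end{equation}
Then $u-tc_{\ell+1}=t\rho_\ell(b-\xi_\ell)$, so $d_\ell\ge t\rho_\ell M$. Assume that
$M>1/8$, and let $v\in A$ belong to a level $k\ge\ell$. By \eqref{eq:two} we have
$j\ge\ell-1$, so $v$ is $\delta_\ell/(16m)$-optimal. Since $d_\ell>t\rho_\ell/8$,
Lemma~\ref{lem:levels}(a) excludes $k>\ell$. If $v=v^\pm_{\ell,i}$, then
$$\frac{\delta_\ell}{16m}\ge\ip pv-\varphi_\ell\ge tr_\ell\rho_\ell\bigl(M-|b^i-\xi_\ell^i|\bigr)
\ge\frac{16\delta_\ell}3\bigl(M-|b^i-\xi_\ell^i|\bigr),$$
and so $i\in I$. Consequently $A$ is contained in
$$W=V_0\cup\dots\cup V_{\ell-1}\cup B_\ell\cup\{v^\pm_{\ell,i}:i\in I\}.$$
By Lemma~\ref{lem:hull} the answer of the oracle can be computed from $p$ and $W$. This
proves the next lemma.

\begin{lemma}\label{lem:local}
If $t\le0$, then $\LMO(p)$ is a function of $p$ alone. If $t>0$ and $M>1/8$ in
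\eqref{eq:trial}, then $\LMO(p)$ is a function of $p$, $\xi_1,\ldots,\xi_{\ell-1}$, $I$ and
$(\xi_\ell^i)_{i\in I}$.
\end{lemma}

Now fix a method and its seed, and normalize its nonzero queries. We accompany the run
with the following bookkeeping. There is a current level $\ell$, initially $1$. A query
with $t\le0$ changes nothing. A query with $t>0$ makes a \emph{trial} $b$ at the current
level, given by \eqref{eq:trial}.
\begin{itemize}
\item If $M\le1/8$, the level is \emph{passed}. The vector $\xi_\ell$ is disclosed, $\ell$
increases by one, and the same query makes a trial at the new level.
\item If $M>1/8$, the trial \emph{fails}. The set $I$ and the numbers $(\xi_\ell^i)_{i\in I}$
are disclosed, and the query ends.
\end{itemize}
Each query makes at most one failed trial. By Lemma~\ref{lem:local}, the answers, and hence
the subsequent queries and outputs, are functions of the disclosed data. Let $k_\ell$ be
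the number of failed trials at level $\ell$, with $k_\ell=\infty$ if this level is never
passed. It depends only on $\xi_1,\ldots,\xi_\ell$.

We bound the probability that $k_\ell=k$ by a counting argument of the kind used for sample
compression \cite{LW}. Fix $\xi_1,\ldots,\xi_{\ell-1}$ and write $\xi=\xi_\ell$. If
$k_\ell=k$, the trials at level $\ell$ are $b_1,\ldots,b_{k+1}$, with corresponding values
$M_q$ and sets $I_q$. For each $q\le k$ take the least $i$ with $|b_q^i-\xi^i|=M_q$, and let
$F$ be the set of these indices. Then $|F|\le k$. For $i\notin F$ let $\pi(i)$ be the first
$q\le k$ with $i\in I_q$, or $k+1$ if there is none. We call $(F,\pi)$ the \emph{pattern} of
the run.

Fix a pattern and put $G_q=F\cup\{i\notin F:\pi(i)<q\}$. Whenever this pattern occurs, for
$q\le k$ we have
$$M_q=\max_{i\in F}|b_q^i-\xi^i|,\qquad
I_q=\{i\in G_{q+1}:\ |b_q^i-\xi^i|\ge M_q-\eta\}.$$
The trial $b_1$ does not depend on $\xi$, and $b_{q+1}$ is determined by the first $q$
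disclosures. By induction, on the event that the pattern occurs, $b_q$ (for $q\le k+1$) and
$M_q$ (for $q\le k$) agree with fixed functions of $(\xi^i)_{i\in G_q}$.

Expose first the coordinates in $F$, and then the others in increasing order of $\pi$. A
coordinate with $\pi(i)=q\le k$ must satisfy $M_q-\eta\le|b_q^i-\xi^i|\le M_q$, which has
conditional probability at most $\eta$. A coordinate with $\pi(i)=k+1$ must satisfy
$|b_{k+1}^i-\xi^i|\le1/8$, which has conditional probability at most $1/8$. We multiply these
bounds and sum over $\pi$ and $F$:
\begin{align*}
\mathbb P(k_\ell=k\mid\xi_1,\ldots,\xi_{\ell-1})
&\le\sum_{|F|\le k}\bigl(k\eta+\tfrac18\bigr)^{m-|F|}
\le8^k\sum_F8^{-|F|}\bigl(k\eta+\tfrac18\bigr)^{m-|F|}\\
&=8^k\,4^{-m}\Bigl(1+\frac k{2m}\Bigr)^m\le16^k\,4^{-m}.
\end{align*}
It follows that
$\mathbb E(32^{-k_\ell}\mid\xi_1,\ldots,\xi_{\ell-1})\le2\cdot4^{-m}\le2^{-m}$. If level $J$
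is passed during the first $N$ queries, then $k_1+\dots+k_J\le N$. Markov's inequality for
$32^{-(k_1+\dots+k_J)}$ now gives the following.

\begin{lemma}\label{lem:pass}
Level $J\ge1$ is passed during the first $N$ queries with probability at most $2^{5N-mJ}$.
\end{lemma}

It remains to show that a method that has not passed level $J$ cannot guess $x^*$. Condition
on values of $\xi_1,\ldots,\xi_J$ for which level $J$ is not passed during the first $N$
queries. They determine $y_N$. Any two possible values $w,w'$ of $w_\infty$, with
normalizations $\hat w,\hat w'$, satisfy
$$w-w'=\|w\|\bigl(\hat w-\hat w'-\ip{\hat w-\hat w'}{e_n}w'\bigr),
\qquad\text{so}\qquad\|w-w'\|\le6\|\hat w-\hat w'\| .$$
Hence all values of $c_\infty$ for which $\|y_N-x^*\|\le\alpha^{2J+2}$ lie within
$12\alpha^{2J+2}$ of one point $\bar c$. By \eqref{eq:c}, this event requires
$\|c_{\ell+1}-\bar c\|\le14\alpha^{\ell+2}$ for each $\ell=J+1,\ldots,2J$. Given the earlier
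vectors, the last condition confines $\xi_\ell$ to a ball in $E$ of radius $14\alpha\sqrt m$.
The volume of this ball is at most $(14\alpha\sqrt{2\pi e})^m\le1$, so its probability is at
most $2^{-m}$. With Lemma~\ref{lem:pass} we obtain
$$\mathbb P\bigl(\|y_N-x^*\|\le\alpha^{2J+2}\bigr)\le2^{5N-mJ}+2^{-mJ}\le2^{5N+1-mJ}.$$

For $s>0$ take $J=\lceil(6N+s+2)/m\rceil$. The right side is then at most $2^{-s-N-1}$, and
these numbers sum to $2^{-s}$ over $N\ge0$. Also $\alpha^{2J+2}\ge2^{-80-120(N+s)/m}$. We
average over the seed and scale the construction by $D/(4\sqrt m)$. For $f=\frac L2\|\cdot\|^2$
and $y\in X$, strong convexity gives $f(y)-f^*\ge\frac L2\|y-x^*\|^2$. This completes the
proof of the lower bound.

\begin{theorem}\label{th:lower}
Let $1\le m\le n-1$, $L,D>0$ and $f(x)=\frac L2\|x\|^2$. There are a point $x_0$ and a random
set $X\subset\R^n$ containing it, of diameter at most $D$ and equal to an intersection of balls
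of radius $2^{40}m^{3/2}D$, with the following property. For every method of the form of
Algorithm~\ref{alg:general} and every $s>0$, with probability at least $1-2^{-s}$,
$$\|y_N-x^*\|\ge2^{-82}\,\frac D{\sqrt m}\;2^{-120(N+s)/m}\qquad\text{for all }N\ge0 .$$
On this event every feasible output satisfies
$$f(y_N)-f^*\ge2^{-165}\,\frac{LD^2}m\;2^{-240(N+s)/m}.$$
\end{theorem}

Take $m=n-1$ and let $s\to\infty$. Every method with feasible outputs then satisfies
$$\liminf_{N\to\infty}\frac{\log_2(f(y_N)-f^*)}N\ge-\frac{240}{n-1}\qquad\text{almost surely}.$$
So halving the error costs $\Omega(n)$ calls on average, even asymptotically on a single problem.

For a deterministic method and a given $N$, the set can also be taken to be a polytope. Choose a
realization $X$ for which the bounds hold, and replace it by $\Conv\{x_0,\ldots,x_N,x^*\}$. The
solution is still $x^*$. Each nonzero query among the first $N$ keeps its unique answer, so $y_N$
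does not change.

\paragraph{A conditional gradient method with optimal dependence on the dimension}
The fully corrective method minimizes $f$ over the convex hull of the answers received so far. It
is dual to Kelley's cutting-plane method \cite{Bach}. We add a regularizer that corresponds, on the
dual side, to inscribing an ellipsoid \cite{TKE}.

Let $a_i=(x_i-x_0,1)\in\R^{n+1}$. For a symmetric matrix $Q$ of order $n+1$, let $T(Q)$ be the sum
of its first $n$ diagonal entries. For $Q\succ0$ let $\|a\|_Q=\sqrt{a^TQa}$. Let $\Delta_k$ be the
simplex of weights $\lambda=(\lambda_0,\ldots,\lambda_k)$, and $x(\lambda)=\sum\lambda_ix_i$. For
$\tau>0$ define
\begin{equation}\label{eq:S}
\omega_\tau(Q)=\ln\det Q-\frac\tau LT(Q),\qquad
S_\tau(\lambda)=\max_{Q\succ0}\Bigl\{\omega_\tau(Q)-\sum_i\lambda_i\|a_i\|_Q\Bigr\}.
\end{equation}
The function $S_\tau$ is convex, being a maximum of affine functions. So line~4 of
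Algorithm~\ref{alg:opt} is a convex problem, and it needs no oracle calls.

\begin{algorithm}[ht]
\caption{Conditional gradient method with regularized corrections}\label{alg:opt}
\begin{algorithmic}[1]
\STATE \textbf{Given:} $f$, $L$, $D$, $x_0\in X$.
\STATE Make $n$ steps of the classical method, obtaining $x_1,\ldots,x_n$ and $y_n$.
Set $\tau_n=LD^2/(n+1)^2$.
\FOR{$k=n,n+1,\ldots$}
\STATE Find $\lambda\in\Argmin_{\lambda\in\Delta_k}\{f(x(\lambda))+\tau_kS_{\tau_k}(\lambda)\}$
and set $z_k=x(\lambda)$.
\STATE Obtain $x_{k+1}=\LMO(\nabla f(z_k))$ and set $g_k=\ip{\nabla f(z_k)}{z_k-x_{k+1}}$.
\STATE Set $\tau_{k+1}=\tau_k$ if $g_k\ge2(n+1)\tau_k$, and $\tau_{k+1}=\tau_k/2$ otherwise.
\STATE Let $y_{k+1}$ be whichever of $y_k$ and $z_k$ has the smaller value of $f$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We begin with the properties of \eqref{eq:S}. Let $P$ be the leading $n\times n$ block of $Q$, let
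$q$ consist of the first $n$ entries of its last column, and let $\beta^2$, with $\beta>0$, be the
Schur complement of $P$. Then
$$\det Q=\beta^2\det P,\qquad\|a_i\|_Q^2=\beta^2+\|x_i-x_0+P^{-1}q\|_P^2 .$$
So the expression in braces is at most $(\ln\det P-\frac\tau L\tr P)+(2\ln\beta-\beta)$, and
\begin{equation}\label{eq:Sup}
S_\tau(\lambda)\le n\ln(L/\tau)-n+2\ln2-2 .
\end{equation}
The same formulas show that on a superlevel set of this expression the quantities
$P,P^{-1},\beta,\beta^{-1}$, and then $q$, are bounded uniformly in $\lambda$. Thus the maximum is
attained in a compact set independent of $\lambda$. The maximizer $Q$ is unique, because the
expression is strictly concave in $Q^{1/2}$. By Danskin's theorem, the derivative of $S_\tau$ at
$\lambda$ in the direction of the $i$-th vertex of the simplex is $\theta-\|a_i\|_Q$, where
$\theta=\sum_j\lambda_j\|a_j\|_Q$. Stationarity under scaling of $Q$ gives
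$n+1-\frac\tau LT(Q)-\frac\theta2=0$, so $\theta\le2(n+1)$.

We follow the potential
$$\Phi_k=\min_{\lambda\in\Delta_k}\Bigl\{\frac{f(x(\lambda))-f^*}{\tau_k}+S_{\tau_k}(\lambda)\Bigr\}.$$
Consider a step with $g_k\ge2(n+1)\tau_k$. Write $\tau=\tau_k$, $z=z_k$, $p=\nabla f(z)$, and let
$\lambda,Q,\theta$ belong to the solution found in line~4. Put $h(x)=\theta+\ip p{x-z}/\tau$. The
optimality of $\lambda$ and the bound on $\theta$ give
\begin{equation}\label{eq:h}
h(x_i)\ge\|a_i\|_Q\quad(i\le k),\qquad h(x_{k+1})=\theta-g_k/\tau\le0 .
\end{equation}
The quadratic $\tilde f(x)=f(z)+\ip p{x-z}+\frac L2\|x-z\|^2$ majorizes $f$ on $X$. Let $\lambda'$
minimize $\tilde f(x(\cdot))+\tau S_\tau$ on $\Delta_{k+1}$, with corresponding $Q'$ and $\theta'$. Put
$z'=x(\lambda')$, $p'=\nabla\tilde f(z')=p+L(z'-z)$ and $h'(x)=\theta'+\ip{p'}{x-z'}/\tau$. As before,
\begin{equation}\label{eq:hprime}
h'(x_i)\ge\|a_i\|_{Q'}\quad(i\le k+1).
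\end{equation}
Define $\zeta\in\R^{n+1}$ by $\ip\zeta{(x-x_0,1)}=\frac12(h'(x)-h(x))$. Its first $n$ coordinates form
the vector $L(z'-z)/(2\tau)$. We shall find $\bar Q\succ0$ such that
\begin{equation}\label{eq:bar}
\begin{gathered}
\|a_i\|_{\bar Q}\le\tfrac12\bigl(h(x_i)+h'(x_i)\bigr)\quad(i\le k),\\
\bar Q\preceq\tfrac12(Q+Q')+\zeta\zeta^T,\qquad\det\bar Q\ge\tfrac98\sqrt{\det Q\det Q'}.
\end{gathered}
\end{equation}

Write $Q'=UU^T$ and $Q=U\Lambda^2U^T$, with $\Lambda$ diagonal and positive, and let $G=U\Lambda U^T$.
Then $\det G=\sqrt{\det Q\det Q'}$ and $G\preceq\frac12(Q+Q')$. By the Cauchy--Schwarz inequality,
$\|a\|_G^2\le\|a\|_Q\|a\|_{Q'}$ for all $a$. There are two cases.
\begin{enumerate}
\item Some entry of $\Lambda$ exceeds $2$. Take $\bar Q=\frac14(Q+Q'+2G)$. Then
$\|a\|_{\bar Q}\le\frac12(\|a\|_Q+\|a\|_{Q'})$ and $\bar Q\preceq\frac12(Q+Q')$. Moreover,
$$\frac{\det\bar Q}{\det G}=\prod_j\frac{(1+\Lambda_{jj})^2}{4\Lambda_{jj}}\ge\frac98 .$$
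\item All entries of $\Lambda$ are at most $2$, so $G\preceq2Q'$. Take $\bar Q=G+\zeta\zeta^T$. For
$i\le k$,
$$\|a_i\|_{\bar Q}^2\le h(x_i)h'(x_i)+\tfrac14\bigl(h'(x_i)-h(x_i)\bigr)^2
=\tfrac14\bigl(h(x_i)+h'(x_i)\bigr)^2 .$$
By \eqref{eq:h} and \eqref{eq:hprime}, $\ip\zeta{a_{k+1}}\ge\frac12\|a_{k+1}\|_{Q'}$. Hence
$$\frac{\det\bar Q}{\det G}=1+\zeta^TG^{-1}\zeta\ge1+\frac{\ip\zeta{a_{k+1}}^2}{\|a_{k+1}\|_G^2}\ge\frac98 .$$
\end{enumerate}
So \eqref{eq:bar} holds in both cases. We use $\bar Q$ as a candidate in the definition of
$S_\tau(\lambda)$. Since $h$ and $h'$ are affine and $h(z)=\theta$,
\begin{align*}
S_\tau(\lambda)&\ge\omega_\tau(\bar Q)-\frac{\theta+h'(z)}2\\
&\ge\frac{\omega_\tau(Q)+\omega_\tau(Q')}2+\ln\frac98-\frac{L\|z-z'\|^2}{4\tau}
-\frac{\theta+\theta'}2-\frac{\ip{p'}{z-z'}}{2\tau}\\
&=\frac{S_\tau(\lambda)+S_\tau(\lambda')}2+\ln\frac98-\frac{\tilde f(z)-\tilde f(z')}{2\tau}.
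\end{align*}
Here $\tilde f(z)=f(z)$ and $\tilde f(z')\ge f(z')$. Therefore
$f(z')/\tau+S_\tau(\lambda')\le f(z)/\tau+S_\tau(\lambda)-2\ln\frac98$, which gives the following lemma.

\begin{lemma}\label{lem:drop}
If $\tau_{k+1}=\tau_k$, then $\Phi_{k+1}\le\Phi_k-1/5$.
\end{lemma}

On a step that halves $\tau=\tau_k$, convexity gives $f(z_k)-f^*\le g_k<2(n+1)\tau$. Substituting $2Q$
for $Q$ in \eqref{eq:S} shows that $S_{\tau/2}\le S_\tau+(n+1)\ln2$. Keeping the old weights and giving
$x_{k+1}$ weight zero, we get $\Phi_{k+1}\le\Phi_k+3(n+1)$.

By \eqref{eq:FW} and \eqref{eq:Sup}, the initial potential satisfies
$\Phi_n\le n\ln(L/\tau_n)+n+2\ln2$. For a lower bound, take the diagonal matrix $Q$ whose first $n$
entries are $L/\tau_n=(n+1)^2/D^2$ and whose last entry is $4$. Then $\|a_i\|_Q\le n+3$ for all $i$.
Since $\tau_k\le\tau_n$,
$$\Phi_k\ge n\ln(L/\tau_n)+2\ln2-n-(n+3)\ge\Phi_n-3(n+1)\qquad(k\ge n).$$

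Suppose that $H$ of the steps $k=n,\ldots,N-1$ halve $\tau$. Lemma~\ref{lem:drop} and the last two
paragraphs give $(N-n-H)/5\le3(n+1)(H+1)$, so $N\le16(n+1)(H+1)$. If $H\ge1$, the last halving step
shows that
$$f(y_N)-f^*\le2(n+1)\tau_n2^{1-H}=\frac{8LD^2}{n+1}\,2^{-(H+1)}.$$
For $H=0$ the same bound follows from \eqref{eq:FW}. We arrive at the rate of the method.

\begin{theorem}\label{th:upper}
For every problem \eqref{eq:problem}, including the case $\mu=0$, and every $N\ge n$, the point
$y_N\in\Conv\{x_0,\ldots,x_N\}$ produced by Algorithm~\ref{alg:opt} after $N$ oracle calls satisfies
$$f(y_N)-f^*\le\frac{8LD^2}{n+1}\;2^{-N/(16(n+1))}.$$
\end{theorem}

Let us compare this estimate with the lower bound. Let $\e\le LD^2$, and put $\varkappa=LD^2/(n\e)$ and
$K=1+\mathcal N(n,\e)$. If $\e\ge2LD^2/(n+1)$, then $\varkappa\le1$, and \eqref{eq:FW} gives
$K\le3n\varkappa$. Otherwise $\varkappa\ge1/2$, and Theorem~\ref{th:upper} gives
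$K\le2+16(n+1)\log_2(8\varkappa)$. In both cases $K=O(n\ln(1+\varkappa))$.

In the other direction, Theorem~\ref{th:lower} with $s=1$ shows that success with probability $2/3$
requires
\begin{equation}\label{eq:need}
\e\ge2^{-165}\,\frac{LD^2}m\;2^{-240K/m}\qquad\text{for all }m=1,\ldots,n-1 .
\end{equation}
If $K<n$, take $m=K$, which gives $K\ge2^{-405}n\varkappa\ge2^{-405}n\ln(1+\varkappa)$. If $K\ge n$, take
$m=n-1$, which gives $\varkappa\le2^{165+480K/n}$ and so $\ln(1+\varkappa)\le646K/n$. Hence
$K=\Omega(n\ln(1+\varkappa))$.

Finally, let $L=D=1$ and $\nu\ge1$. For $\e\le1/n$ we have
$$n\ln(1+\varkappa)\le n\ln\frac1\e\le\frac n{\ln^{\nu-1}n}\ln^\nu\frac1\e .$$
For $1/n\le\e\le1$ we have $n\ln(1+\varkappa)\le1/\e=O(n/\ln^\nu n)\max\{\ln^\nu(1/\e),1\}$. Conversely,
for $\e=n^{-C}$ with a large absolute constant $C$, the lower bound gives $\mathcal N(n,\e)\ge n\ln n$,
while $\ln^\nu(1/\e)=C^\nu\ln^\nu n$. This establishes our main result.

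\begin{theorem}\label{th:main}
For all $n\ge2$, $0\le\mu\le L$ and $0<\e\le LD^2$,
$$1+\mathcal N(n,\e)=\Theta\Bigl(n\ln\Bigl(1+\frac{LD^2}{n\e}\Bigr)\Bigr),$$
with absolute constants. The upper bound is attained by the deterministic Algorithm~\ref{alg:opt}.
For $L=D=1$ and fixed $\nu\ge1$, the best constant $C_n$ for which some method has complexity at most
$C_n\max\{\ln^\nu(1/\e),1\}$ for all $\e\in(0,1]$ is
$$C_n=\Theta\bigl(n/\ln^{\nu-1}n\bigr).$$
\end{theorem}

Theorem~\ref{th:lower} also applies when $X$ is promised to be an intersection of balls of a given
radius $R$. Put $D=2^{-40}Rm^{-3/2}$ in \eqref{eq:need}. The same two choices of $m$ show that for this
class
$$K=\Omega\Bigl(n\ln\Bigl(1+\frac1n\Bigl(\frac{LR^2}\e\Bigr)^{1/4}\Bigr)\Bigr).$$
For $\e\ge LR^2n^{-4}$ this is the order $(LR^2/\e)^{1/4}$ found in \cite{GL,P1,P3}, and our bound
continues it to all higher accuracies. Such sets have diameter at most $2R$, so by
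Theorem~\ref{th:upper} the bound is tight for $\e\le LR^2n^{-5}$. We do not know the exact order
throughout the range between these two accuracies.

Our results concern the number of calls to the linear minimization oracle. Algorithm~\ref{alg:opt}
stores all answers and solves an auxiliary convex problem involving $f$ at every step. We have not
bounded its number of gradient evaluations or arithmetic operations, and we leave open how cheaply
the rate \eqref{eq:main} can be attained.

\end{document}
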